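# Conservative Planning from Preferences in Factored Models Too Large to Learn

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline preference-based reinforcement learning (PbRL) when the state consists of $d$ variables with factored dynamics. Existing guarantees first make the transition model accurate, so they need a number of trajectories polynomial in $d$. We show that planning requires much less: it is enough to turn a small batch of data into a *single* nearly unbiased draw from each local model. Our algorithm, **O**ne-shot **C**onservative **P**lanning (OCP), does this for arbitrary local model classes, trajectory-level rewards and history-dependent comparators under partial coverage. For tabular factors whose relevant parent configurations have probability at least $1/C$ in the data, the dynamics cost $\widetilde O(CH\log|\mathcal A|/\epsilon^2)+O(C\log d)$ trajectories, and both terms are necessary. We also prove a converse for every class of binary factors with finitely many contexts and probabilities bounded away from zero and one. If planning is possible, then so is a single draw with bias of order $1/\sqrt d$. This determines the dependence on $d$ up to logarithmic factors. Further examples include a polylogarithmic cost for logistic factors, $\widetilde\Theta(d^{k/2})$ for Lipschitz factors with $k$ real parents, and $\Omega(d)$ when each factor has one unknown parent.

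## 1 Introduction

Offline PbRL seeks a good policy from logged trajectories and human comparisons between them. Both the reward and the dynamics are unknown, and the data may cover only some policies. Conservative model-based methods address this by evaluating each policy under the least favorable models that fit the data [Uehara & Sun, 2021; Zhan et al., 2023].

Large state spaces call for structure. In a factored model, each of $d$ state variables is generated from a few parents [Kearns & Koller, 1999], and the data need only cover each parent set separately. Anonymous [n.d.] brings this structure to preferences through model-based conservative planning (MCP), which runs mirror descent against a changing conservative model. The bound stated for MCP-Factored scales as $\sqrt{dL_p/N}$, where $L_p\ge d$ counts the transition parameters. It becomes informative only after $d^2$ samples.

No argument based on an accurate model can reduce this below $d$. Estimating a product of $d$ Bernoulli laws to small constant error in total variation already takes $\Omega(d)$ samples. It is therefore natural to ask how many samples the *planning* problem needs.

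We answer this question by replacing the fitted model with a sequence of independent random models. Each may be singular with respect to the true dynamics, but its mean is nearly correct. The biases of the local models accumulate over the $d$ variables, whereas their variances do not. Our contributions are the following.

- **A general guarantee (Theorem 4.1).** Offline PbRL reduces to producing one draw from each local model with bias of order $1/\sqrt d$. The bound contains no covering number of the joint transition class and no coverage coefficient of the iterates.
- **A converse (Theorem 4.2, Corollary 4.3).** For binary factors with finitely many contexts and probabilities bounded away from zero and one, such a draw is also necessary.
- **Sharp rates (Section 5).** For tabular factors, the dependence on $d$ falls from polynomial to an additive $\log d$. Table 1 lists the other cases.

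These results are statistical. We make no claim of computational efficiency, since planning is intractable even in a known factored model [Mundhenk et al., 2000].

**Table 1:** Sample size as a function of $d$. The horizon, accuracy, action set, reward class and local coverage are held fixed.

| Result | Local models | Samples |
|---|---|---|
| CPPO [Uehara & Sun, 2021] | tables | $\mathrm{poly}(d)$ |
| MCP-Factored [Anonymous, n.d.] | tables | $\widetilde O(d^2)$ |
| Theorems 5.1 and 5.2 | tables | $\Theta(\log d)$ |
| Theorem 5.3 | logistic, probit | $\mathrm{polylog}(d)$ |
| Theorem 5.4 | Lipschitz in $k$ real parents | $\widetilde\Theta(d^{k/2})$ |
| Theorem 5.4 | one unknown parent | $\Omega(d)$ |

## 2 Preliminaries

**Markov Decision Processes.** The horizon is $H$, the action set $\mathcal A$ is finite, the initial state is $s_0$, and the unknown kernels are $P_0^\star,\dots,P_{H-1}^\star$. A history is $z_h=(s_0,a_0,\dots,s_h)$ and a trajectory is $\tau=z_H$. Policies may depend on the whole history, and $\mathbb E_\pi$ denotes expectation over trajectories of $\pi$ under $P^\star$. A reward maps trajectories to $[0,1]$. We write $J(\pi;r)=\mathbb E_\pi r(\tau)$, and $J(\pi)=J(\pi;r^\star)$ for the true reward $r^\star$.

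**Offline PbRL.** The data consist of $N\ge16$ labeled pairs, with $N$ even. The $2N$ trajectories are drawn independently from an unknown policy $\mu$. A pair $(\tau^0,\tau^1)$ receives label 1 with probability $\Phi(r^\star(\tau^1)-r^\star(\tau^0))$. The link $\Phi$ is known and increasing, and $\kappa^{-1}=\inf_{[-1,1]}\Phi'>0$. We split the pairs into halves $\mathcal D_1$ and $\mathcal D_2$, each containing $N$ trajectories. The expected regret against a fixed comparator $\pi$ is
$$\mathrm{Reg}(\pi)=J(\pi)-\mathbb E\,J(\pi^{\rm ALG}).$$
As in MCP, a reference distribution $\mu_{ref}$ over trajectories is given. We set $\rho(r)=\mathbb E_{\tau\sim\mu_{ref}}r(\tau)$.

**General Function Approximation for Factors.** We assume that
$$P_h^\star(\cdot\mid s,a)=\bigotimes_{i=1}^d f_{h,i}\big(\cdot\mid x_{h,i}(s,a)\big).$$
The *context* $x_{h,i}(s,a)$ is a known function. The usual choice is the action together with the values of the parents of variable $i$. The local kernel $f_{h,i}$ is unknown and has an arbitrary standard Borel outcome space.

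**Assumption 1 (Realizability).** The reward $r^\star$ lies in a known finite class $\mathcal R$, and each $f_{h,i}$ lies in a known class $\mathcal F_{h,i}$.

We use $D_{\rm Hel}^2(p,q)=\int(\sqrt p-\sqrt q)^2$. It is subadditive over products and satisfies $D_{TV}\le D_{\rm Hel}\le\sqrt{\chi^2}$. The letter $c$ denotes a positive universal constant that may change between uses, and subscripts indicate further dependence. Selections of kernels are assumed measurable.

## 3 Conservative Planning with One-Shot Models

### 3.1 Algorithm Formulation

We first specify what the data must provide for a single factor.

**Definition 1 (Reproduction).** A design $\mathbf x=(x_1,\dots,x_n)$ *$\beta$-reproduces* a context $x$ for the class $\mathcal F$ if some Markov kernel $g$ satisfies
$$D_{\rm Hel}\big(\mathbb E_f\,g(\cdot\mid y_1,\dots,y_n),\ f(\cdot\mid x)\big)\le\beta\qquad\text{for all }f\in\mathcal F,$$
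where the $y_j\sim f(\cdot\mid x_j)$ are independent.

The expectation is inside the distance, which makes this much weaker than estimation. For example, a design containing $x$ once reproduces it exactly, by returning the observed outcome.

The planner consumes a sequence of models built from such draws. Under partial coverage, a model may be unavailable at some state-action pairs.

**Definition 2 (Stream of one-shot models).** Fix deterministic functions $u_{t,h}(s,a)\in\{0\}\cup[u_{\min},1]$ with $u_{\min}>0$. A *$\gamma$-stream* consists of $T$ independent rounds. Round $t$ contains a uniform variable $U_t\in(0,1)$ and random kernels $\widehat P^t_0,\dots,\widehat P^t_{H-1}$ that are independent given $U_t$. A pair $(s,a)$ is *available* at step $h$ if $U_t\le u_{t,h}(s,a)$. At every available pair,
$$D_{TV}\big(\mathbb E[\widehat P_h^t(\cdot\mid s,a)\mid U_t],\ P_h^\star(\cdot\mid s,a)\big)\le\gamma\,u_{\min}.$$

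One threshold $U_t$ serves every step. A whole trajectory is therefore available with probability $u_t(\tau)=\min_hu_{t,h}(s_h,a_h)$, which does not decay as a product over the steps. For a step size $\eta$, we give it the weight
$$w_t(\tau)=\frac{\mathbf 1\{U_t\le u_t(\tau)\}}{u_t(\tau)+\eta}.$$
The extra $\eta$ discounts rarely available trajectories. This supplies the conservatism about the dynamics.

### 3.2 Algorithm Implementation

**Algorithm 1: One-shot Conservative Planning (OCP)**

*Input:* the data, $\mathcal R$, $\mu_{ref}$, and an initial policy $\pi_1$ of full support.

1. Let $\mathcal L(r)$ be the log-likelihood of the labels in $\mathcal D_1$. Set $\mathcal C=\{r\in\mathcal R:\mathcal L(r)\ge\max\mathcal L-\log(N|\mathcal R|)\}$.
2. Build a stream of $T\le N$ models from $\mathcal D_2$.
3. For each $\eta\in\{1,\frac12,\frac14,\dots\}\cap[\frac1T,1]$, start from $\pi_1$ and the uniform law $q_1$ on $\mathcal C$. For $t=1,\dots,T$:
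   - Set $r_t=\sum_rq_t(r)r$.
   - Under $\pi_t$ and $\widehat P^t$, compute $\widehat J_t(r)=\mathbb E[w_tr]$, $\widehat V_t(z)=\mathbb E[w_tr_t\mid z]$ and $\widehat Q_t(z,a)=\mathbb E[w_tr_t\mid z,a]$. The last two are defined at every history $z$ by running the model forward from $z$.
   - Update
$$\pi_{t+1}(a\mid z)=\pi_t(a\mid z)\,\frac{1+\eta\widehat Q_t(z,a)}{1+\eta\widehat V_t(z)},\qquad q_{t+1}(r)\propto q_t(r)\,e^{\eta\rho(r)}\big(1-\eta\widehat J_t(r)\big).$$
4. Let $\bar\pi_\eta$ draw one of $\pi_1,\dots,\pi_T$ uniformly and follow it. Give it the score
$$\Psi_\eta=-\frac1{\eta T}\log\Big(T^2\sum_{r\in\mathcal C}\prod_{t=1}^Te^{\eta\rho(r)}\big(1-\eta\widehat J_t(r)\big)\Big).$$
5. Output as $\pi^{\rm ALG}$ the policy $\bar\pi_\eta$ with the largest score.

The updates are well defined because $\eta w_t\le\eta/(u_{\min}+\eta)<1$.

**Model Construction (Line 2).** The general construction takes a batch size $n\le N/H$ and a tolerance $\beta$. Set $T=\lfloor N/(nH)\rfloor$ and assign a separate batch of $n$ trajectories to each pair $(t,h)$. Its transitions at step $h$ give each factor a design and a vector of outcomes.

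If every factor's design $\beta$-reproduces $x_{h,i}(s,a)$, set $u_{t,h}(s,a)=1$ and let $\widehat P_h^t(\cdot\mid s,a)$ be the product of the $d$ kernels from Definition 1. Otherwise set $u_{t,h}(s,a)=0$ and use a fixed default transition.

## 4 Theoretical Analysis

We measure coverage separately for rewards and transitions. The reward coefficient is the one used for MCP, which follows Zhan et al. [2023]. Proofs for this section are in Appendices B and C.

**Definition 3 (Reward concentrability).** With $e_r=r-r^\star$ and $0/0=0$, let
$$\mathfrak C_R(\pi)=\max_{r\in\mathcal R}\frac{\mathbb E_{\tau^1\sim\pi,\tau^0\sim\mu_{ref}}|e_r(\tau^1)-e_r(\tau^0)|}{\mathbb E_{\tau^1,\tau^0\sim\mu}|e_r(\tau^1)-e_r(\tau^0)|}.$$

**Definition 4 (Miss probability).** Draw a trajectory from $\pi$ and, independently for each $h$, a batch of $n$ trajectories from $\mu$. Let $\mathfrak M_{n,\beta}(\pi)$ be the probability that, for some $(h,i)$, the batch's design fails to $\beta$-reproduce $x_{h,i}(s_h,a_h)$.

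We abbreviate
$$\varepsilon_R(\pi)=\kappa\,\mathfrak C_R(\pi)\sqrt{\frac{6\log(N|\mathcal R|)}N},\qquad L(\pi)=\mathrm{KL}(\pi\|\pi_1)+\log(N|\mathcal R|).$$
Here $\mathrm{KL}(\pi\|\pi_1)=\mathbb E_\pi\sum_h\log\frac{\pi(a_h\mid z_h)}{\pi_1(a_h\mid z_h)}$, which is at most $H\log|\mathcal A|$ when $\pi_1$ is uniform.

**Theorem 4.1.** *Under Assumption 1, OCP with the general construction satisfies, for every comparator $\pi$,*
$$\mathrm{Reg}(\pi)\le\varepsilon_R(\pi)+c\sqrt{\frac{nH\,L(\pi)}N}+2H\sqrt d\,\beta+\mathfrak M_{n,\beta}(\pi).$$

The first term is the usual cost of learning from preferences. The second accounts for all the randomness of the models and contains no $d$. The number of variables matters only through the batch size needed to reproduce every relevant context with $\beta\approx\epsilon/(H\sqrt d)$.

We next show that every learner faces this requirement. Let $\mathcal F$ be any class of Bernoulli kernels with means in $[\alpha,1-\alpha]$, where $\alpha>0$. Fix finite nonempty context sets $\mathcal O\subseteq\mathcal V$. The data will cover $\mathcal O$, and the comparator may visit $\mathcal V$. Define
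$$\mathfrak n(\beta)=\inf\{m\ge1:\ m\text{ copies of each context in }\mathcal O\ \ \beta\text{-reproduce every }x\in\mathcal V\}.$$
This quantity concerns one factor and involves no decision problem.

Fix $C\ge|\mathcal O|$ and $A>|\mathcal O|$. Consider all problems with $d$ factors from $\mathcal F$, horizon at most $H$, at most $A$ actions and a known reward, in which every context in $\mathcal O$ has $\mu$-probability at least $1/C$ at every $(h,i)$. Let $N^\star(d,\epsilon)$ be the least sample size at which some learner has $\mathrm{Reg}(\pi)\le\epsilon$ in all these problems, for all $\pi$ whose contexts stay in $\mathcal V$. Write $\bar\epsilon=\epsilon\log(e/\epsilon)$.

**Theorem 4.2 (Planning implies reproduction).** *There are $\epsilon_\alpha,c_\alpha>0$ such that, for all $\epsilon\le\epsilon_\alpha$ and all $d$,*
$$\mathfrak n\big(c_\alpha\bar\epsilon/\sqrt d\big)\le c_\alpha\,N^\star(d,\epsilon)\log(d/\epsilon).$$

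**Corollary 4.3 (Sample complexity).** *For $\epsilon\le\epsilon_\alpha$,*
$$\frac{\mathfrak n\big(c_\alpha\bar\epsilon/\sqrt d\big)}{c_\alpha\log(d/\epsilon)}\ \le\ N^\star(d,\epsilon)\ \le\ \widetilde O\left(\frac{CH^2\log A}{\epsilon^2}\ \mathfrak n\Big(\frac{\epsilon}{6H\sqrt d}\Big)\right),$$
*where $\widetilde O$ hides logarithms of $d$ and of its argument.*

Hold $H$, $A$, $C$ and $\epsilon$ fixed. Then planning needs $\mathrm{polylog}(d)$ samples if and only if $\mathfrak n(\beta)\le\mathrm{polylog}(1/\beta)$. Likewise, it needs $d^{\,a+o(1)}$ samples if and only if $\mathfrak n(\beta)=\beta^{-2a+o(1)}$.

## 5 Specialized Structures on the Factors

We now evaluate the cost for concrete local classes. Proofs are in Appendices D to F.

### 5.1 Tabular Factors

Suppose each factor has at most $X$ contexts and its kernel is unrestricted. Let $\mu_{h,i}(x)$ be the probability of context $x$ at $(h,i)$ under $\mu$, and define
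$$\mathfrak C_{\max}(\pi)=\mathbb E_\pi\Big[\max_{h,i}\frac1{\mu_{h,i}(x_{h,i}(s_h,a_h))}\Big].$$
This is at most $C$ if every local context that $\pi$ visits has probability at least $1/C$. The full states that $\pi$ visits need never occur in the data. The coefficient can grow with $d$ if $\pi$ regularly meets rare contexts. Bounding the maximum by a sum shows that it never exceeds $HdX$ times the largest local density ratio.

Here a more economical stream is possible. Put $T=\lfloor N/8\rfloor$ and $\theta=48\log(NHdX)/N$. Let $\widetilde\mu_{h,i}(x)$ be the empirical frequency in $\mathcal D_1$, replaced by zero if it is below $\theta$. Set
$$u_{t,h}(s,a)=\min_i\widetilde\mu_{h,i}(x_{h,i}(s,a)).$$
In round $t$, each entry $(h,i,x)$ with $U_t\le\widetilde\mu_{h,i}(x)$ takes its next unused outcome from $\mathcal D_2$. Other entries, and exhausted ones, take a default value. The resulting lookup tables form a deterministic model $\widehat P^t$.

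**Theorem 5.1 (Regret for tabular factors).** *Under Assumption 1, OCP with this stream satisfies, for every $\pi$,*
$$\mathrm{Reg}(\pi)\le\varepsilon_R(\pi)+c\sqrt{\frac{\mathfrak C_{\max}(\pi)\,L(\pi)}N}+c\,\frac{\mathfrak C_{\max}(\pi)\log(NHdX)}N.$$

The algorithm does not need to know either coverage coefficient.

**Theorem 5.2 (Lower bounds).** *Let $C,H,|\mathcal A|\ge2$. Consider problems with a known reward and two contexts per factor, and comparators with $\mathfrak C_{\max}(\pi)\le C$. The minimax regret is*

1. *at least $c\min\{1,\sqrt{CH\log|\mathcal A|/N}\}$ if $d>H\log_2|\mathcal A|$;*
2. *at least $1/4$ if $N\le\frac C4\log d$.*

When $d>H\log_2|\mathcal A|$, the minimax sample size is therefore $C\,(H\log|\mathcal A|/\epsilon^2+\log d)$, up to logarithms of $C$, $H$, $\log|\mathcal A|$, $X$ and $1/\epsilon$.

### 5.2 Logistic and Other Analytic Factors

With many parents, the comparator's contexts may never appear in the data, so stored outcomes cannot simply be replayed. Suppose each factor is Bernoulli with mean $\psi(w_{h,i}^\top x)$, where $x\in\mathbb R^k$, $\|x\|\le1$ and $\|w_{h,i}\|\le B$. The known link $\psi:\mathbb R\to(0,1)$ is real analytic with $\psi'>0$. Let $\Sigma_{h,i}=\mathbb E_\mu[x_{h,i}x_{h,i}^\top]$.

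**Theorem 5.3 (Regret for analytic factors).** *Suppose Assumption 1 holds and the nonzero eigenvalues of every $\Sigma_{h,i}$ are at least $\lambda$. Put $\iota=\log(NHd)$. Run OCP with $\beta=1/(NH\sqrt d)$ and $n=\lceil c_{\psi,B}\,\iota^3(k+\iota)/\lambda\rceil$, assuming $n\le N/H$. If the contexts of $\pi$ lie almost surely in the ranges of the matrices $\Sigma_{h,i}$, then*
$$\mathrm{Reg}(\pi)\le\varepsilon_R(\pi)+c_{\psi,B}\sqrt{\frac{H\,L(\pi)\,\iota^3(k+\iota)}{\lambda N}}.$$

### 5.3 Lipschitz Factors and Unknown Parents

Other classes force a polynomial dependence on $d$.

**Theorem 5.4.** *Let the reward be known. Fix $H\ge2$, $|\mathcal A|\ge2$ and a sufficiently small constant target regret.*

1. *Suppose contexts lie in $[0,1]^k$ and the local kernels satisfy $D_{\rm Hel}(f(\cdot\mid x),f(\cdot\mid x'))\le\|x-x'\|_\infty$. Suppose each $\ell_\infty$ ball of radius $b\le1$ around a comparator context has $\mu$-probability at least $b^k/C$. For fixed $k$ and $C\ge1$, the minimax sample size is $\widetilde\Theta(d^{k/2})$.*
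2. *Suppose each factor depends on one unknown coordinate of a context in $\{\pm1\}^d$. Then $\Omega(d)$ samples are necessary, even on instances that would have $\mathfrak C_{\max}\le2$ if the coordinates were known.*

Part 2 and Theorem 5.1 give an exponential separation between known and unknown parents.

## 6 Discussion

In a factored model, the samples needed for planning are governed by how quickly local bias can be removed. For tabular and logistic factors, this is exponentially fewer than model estimation requires. The dimension can still enter through an exponentially large action set or reward class, and Theorem 5.2 shows that this is unavoidable for actions. Our bounds hold in expectation. We leave open high-probability bounds with the same dependence on $H$, and a converse for general outcome spaces.

## References

Anonymous. Toward conservative planning from preferences in offline reinforcement learning. Manuscript under review, n.d.

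N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

E. Even-Dar, S. Kakade, and Y. Mansour. Online Markov decision processes. *Mathematics of Operations Research*, 2009.

A. Hallak, F. Schnitzler, T. Mann, and S. Mannor. Off-policy evaluation for MDPs with unknown structure. arXiv:1502.03255, 2015.

J. Jiao, K. Venkat, Y. Han, and T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory*, 2015.

M. Kearns and D. Koller. Efficient reinforcement learning in factored MDPs. *IJCAI*, 1999.

M. Kearns, Y. Mansour, and A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.

T. Kocák, G. Neu, M. Valko, and R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. *NeurIPS*, 2014.

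V. Koltchinskii and M. Zhilova. Efficient estimation of smooth functionals in Gaussian shift models. *Annales de l'Institut Henri Poincaré (B)*, 2021.

T. Kozuno, P. Ménard, R. Munos, and M. Valko. Learning in two-player zero-sum partially observable Markov games with perfect recall. *NeurIPS*, 2021.

C. Lu, L. Shi, Z. Chen, C. Wu, and A. Wierman. Overcoming the curse of dimensionality in reinforcement learning through approximate factorization. arXiv:2411.07591, 2024.

T. Mandel, Y.-E. Liu, E. Brunskill, and Z. Popović. Offline evaluation of online reinforcement learning algorithms. *AAAI*, 2016.

M. Mundhenk, J. Goldsmith, C. Lusena, and E. Allender. Complexity of finite-horizon Markov decision process problems. *Journal of the ACM*, 2000.

Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 2005.

E. Nelson. The free Markoff field. *Journal of Functional Analysis*, 1973.

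A. Ng and M. Jordan. PEGASUS: A policy search method for large MDPs and POMDPs. *UAI*, 2000.

I. Osband and B. Van Roy. Near-optimal reinforcement learning in factored MDPs. *NeurIPS*, 2014.

S. Pitis, E. Creager, and A. Garg. Counterfactual data augmentation using locally factored dynamics. *NeurIPS*, 2020.

Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation. arXiv:1902.05616, 2019.

C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

Y. Tian, J. Qian, and S. Sra. Towards minimax optimal reinforcement learning in factored Markov decision processes. *NeurIPS*, 2020.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

M. Uehara and W. Sun. Pessimistic model-based offline reinforcement learning under partial coverage. arXiv:2107.06226, 2021.

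W. Zhan, M. Uehara, N. Kallus, J. Lee, and W. Sun. Provable offline preference-based reinforcement learning. arXiv:2305.14816, 2023.

# Appendix

## A Related Work

**Factored MDPs.** Online bounds sum over the factors [Osband & Van Roy, 2014; Tian et al., 2020], as do the offline bounds of Uehara & Sun [2021] and Anonymous [n.d.]. Hallak et al. [2015] study evaluation with unknown parents. The closest improvement is due to Lu et al. [2024]. With a generative model and factored rewards, they replace the sum of the table sizes by the largest size for suitable parent sets. Their guarantee is uniform over states and retains the logarithm of the size of the joint parent space, which is generally linear in $d$.

**Planning from Samples.** Given a simulator, the cost of planning need not depend on the number of states [Kearns et al., 2002; Ng & Jordan, 2000]. Mandel et al. [2016] replay logged outcomes from queues, and Pitis et al. [2020] recombine factors from different transitions. Our tabular stream uses both ideas. Its shared threshold is a form of random truncation [Rhee & Glynn, 2015].

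**Policy Optimization.** Mirror descent through changing models appears in MCP and in the Bayesian algorithm of Uehara & Sun [2021], building on Even-Dar et al. [2009]. We use linear multiplicative updates [Cesa-Bianchi et al., 2007], implicit-exploration weights [Kocák et al., 2014], and a trajectory-level entropy potential as in Kozuno et al. [2021]. The reward confidence set and the reference term follow Zhan et al. [2023].

**Bias Reduction.** The dominance of bias is familiar in high-dimensional functional estimation [Jiao et al., 2015; Koltchinskii & Zhilova, 2021]. The first step of our converse adapts the duality of Polyanskiy & Wu [2019]. Lemma E.1 is a regression analogue of the fast simulation of analytic functions of a coin [Nacu & Peres, 2005].

## B Optimization Error

In the first two lemmas, $\mathcal C\ni r^\star$ is fixed and the models form a $\gamma$-stream. Write $\bar P_h^t=\mathbb E[\widehat P_h^t\mid U_t]$. Both $\pi_t$ and $r_t$ are determined by earlier rounds.

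**Lemma B.1 (The score is conservative).** $\ \mathbb E\max_\eta\Psi_\eta\le\mathbb EJ(\pi^{\rm ALG})-\rho(r^\star)+H\gamma+1/T$.

*Proof.* Fix $\eta$. Let $F(\tau)=\eta r^\star(\tau)/u_t(\tau)$ on available trajectories and $F=0$ elsewhere. Since $r^\star\le1$, we have $(1-\eta w_tr^\star)^{-1}\le1+F$. Jensen's inequality gives
$$\big(1-\eta\widehat J_t(r^\star)\big)^{-1}\le1+\mathbb E_{\pi_t,\widehat P^t}F.$$

Condition on the earlier rounds and on $U_t$. The layers are independent, so the expectation of the last term is $\mathbb E_{\pi_t,\bar P^t}F$. Replacing $\bar P^t$ by $P^\star$ at unavailable pairs does not change this value. After that replacement, the trajectory law is within $H\gamma u_{\min}$ of the true one in total variation. As $0\le F\le\eta/u_{\min}$,
$$\mathbb E_{\pi_t,\bar P^t}F\le\mathbb E_{\pi_t}F+\eta H\gamma.$$
Averaging over $U_t$ bounds the right side by $\eta(J(\pi_t)+H\gamma)$. Hence
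$$M_\eta=\prod_{t=1}^T\frac{e^{-\eta(J(\pi_t)+H\gamma)}}{1-\eta\widehat J_t(r^\star)}\qquad\text{satisfies}\qquad\mathbb EM_\eta\le1.$$

Keeping only $r^\star$ in the sum that defines $\Psi_\eta$ gives
$$\Psi_\eta\le J(\bar\pi_\eta)-\rho(r^\star)+H\gamma+\frac{\log(M_\eta/T^2)}{\eta T}.$$
Since $\eta T\ge1$, the last term is at most $\sum_{\eta'}M_{\eta'}/T^2$. The grid has at most $T$ points, so this sum has mean at most $1/T$. Apply the inequality to the selected $\eta$. ∎

**Lemma B.2 (The score is competitive).** *For every $\pi$ and every $\eta$ in the grid,*
$$\mathbb E\Psi_\eta\ge\min_{r\in\mathcal C}\{J(\pi;r)-\rho(r)\}-\frac1T\sum_t\mathbb E_\pi\frac{2\eta}{u_t(\tau)+2\eta}-H\gamma-\eta-\frac{2L(\pi)}{\eta T}.$$

*Proof.* *Policy update.* Condition on the earlier rounds and on $U_t$, and put
$$G(z)=\mathbb E\log\big(1+\eta\widehat V_t(z)\big)\in[0,\eta/u_{\min}].$$
By concavity,
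$$\log\big(1+\eta\widehat Q_t(z_h,a)\big)\ge\int\log\big(1+\eta\widehat V_t(z_h,a,s')\big)\,\widehat P_h^t(ds'\mid s_h,a).$$
The integrand depends only on later layers, so it is independent of $\widehat P_h^t$. At an available pair, Definition 2 therefore gives
$$\mathbb E\log\big(1+\eta\widehat Q_t(z_h,a)\big)\ge\int G(z_h,a,s')\,P_h^\star(ds'\mid s_h,a)-\eta\gamma.$$
This also holds at an unavailable pair, because $w_t$ vanishes on every continuation.

Integrate over a true trajectory of $\pi$, whose law does not depend on the stream. The sum over $h$ telescopes:
$$\mathbb E\,\mathbb E_\pi\sum_h\log\frac{\pi_{t+1}(a_h\mid z_h)}{\pi_t(a_h\mid z_h)}\ge\mathbb E_\pi\log(1+\eta w_tr_t)-G(z_0)-\eta H\gamma.$$
We have $G(z_0)\le\eta\,\mathbb E\widehat J_t(r_t)$. Now average over $U_t$. For $u,r\in[0,1]$, the inequality $\log(1+x)\ge x/(1+x)$ gives
$$u\log\Big(1+\frac{\eta r}{u+\eta}\Big)\ge\frac{\eta ru}{u+2\eta}\ge\eta r-\frac{2\eta^2}{u+2\eta}.$$
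Summed over $t$, the left sides equal $\mathbb E\,\mathbb E_\pi\sum_h\log(\pi_{T+1}/\pi_1)\le\mathrm{KL}(\pi\|\pi_1)$. Therefore
$$\frac1T\sum_t\mathbb E\widehat J_t(r_t)\ge\frac1T\sum_t\Big(\mathbb EJ(\pi;r_t)-\mathbb E_\pi\frac{2\eta}{u_t+2\eta}\Big)-H\gamma-\frac{\mathrm{KL}(\pi\|\pi_1)}{\eta T}.\tag{B.1}$$

*Reward update.* Since $1\le e^{\eta\rho(r)}\le1+\eta\rho(r)+\eta^2$, the normalizer of $q_{t+1}$ is at most $\exp(\eta\rho(r_t)+\eta^2-\eta\widehat J_t(r_t))$. The sum in $\Psi_\eta$ equals $|\mathcal C|$ times the product of these normalizers. Thus
$$\Psi_\eta\ge\frac1T\sum_t\big(\widehat J_t(r_t)-\rho(r_t)\big)-\eta-\frac{\log(T^2|\mathcal C|)}{\eta T}.$$
Combine this with (B.1), using that $T\le N$ and that each $r_t$ is a convex combination of elements of $\mathcal C$. ∎

**Lemma B.3 (Reward confidence set).** *With probability at least $1-2/N$, we have $r^\star\in\mathcal C$, and all $r\in\mathcal C$ and all $\pi$ satisfy*
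$$J(\pi;r)-\rho(r)\ge J(\pi)-\rho(r^\star)-\varepsilon_R(\pi).$$

*Proof.* Put $\Lambda=\log(N|\mathcal R|)$. Since $\mathbb Ee^{\mathcal L(r)-\mathcal L(r^\star)}\le1$, Markov's inequality and a union bound give $r^\star\in\mathcal C$ except with probability $1/N$.

Let $h_r^2$ be the mean squared Hellinger distance between the label laws under $r$ and $r^\star$. Then
$$\mathbb Ee^{(\mathcal L(r)-\mathcal L(r^\star))/2}=(1-h_r^2/2)^{N/2}\le e^{-Nh_r^2/4}.$$
Except with probability $1/N$, every $r$ thus satisfies $(\mathcal L(r)-\mathcal L(r^\star))/2\le\Lambda-Nh_r^2/4$. For $r\in\mathcal C$ the left side is at least $-\Lambda/2$, so $h_r^2\le6\Lambda/N$. The denominator in Definition 3 is at most $\kappa h_r$, and its numerator bounds the difference in the claim. ∎

On the event of Lemma B.3, the three lemmas bound the conditional expected regret, for any $\eta$ in the grid, by
$$\varepsilon_R(\pi)+\frac1T\sum_t\mathbb E_\pi\frac{2\eta}{u_t(\tau)+2\eta}+\eta+\frac{2L(\pi)}{\eta T}+2H\gamma+\frac1T.\tag{B.2}$$

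## C Technical Proofs for General Function Approximation

**Proof of Theorem 4.1.** Condition on $\mathcal D_1$ and, in each batch $(t,h)$, on the state-action pairs at step $h$. The functions $u_{t,h}$ are now fixed. The outcome vectors are independent across batches and across factors.

At an available pair, the mean of $\widehat P_h^t$ is therefore the product of the local means. Subadditivity of $D_{\rm Hel}^2$ puts it within $\sqrt d\beta$ of $P_h^\star$. We have a stream with $u_{\min}=1$ and $\gamma=\sqrt d\beta$.

We may assume $L(\pi)\le T$, since otherwise the bound is trivial. In (B.2), choose $\eta$ within a factor of two of $\sqrt{L(\pi)/T}$ and use
$$\frac{2\eta}{u_t+2\eta}\le2\eta+\mathbf 1\{u_t=0\}.$$
Averaged over the designs and over $\tau\sim\pi$, the indicator has mean $\mathfrak M_{n,\beta}(\pi)$. Finally, $T\ge N/(2nH)$, and the failure event of Lemma B.3 contributes at most $2/N$. ∎

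For the converse, we use problems with one relevant decision. The last action is either *safe* or *risky*. The risky action produces $d$ bits whose law does not depend on the history, and $\mu$ plays only safe actions.

**Lemma C.1.** *Consider a family of such problems. Suppose that, for every known reward, some learner has regret at most $\epsilon\le1/2$ throughout the family against both an always-safe and the always-risky policy. Take two priors on the family under which the risky bits, averaged over the prior, are i.i.d. Bernoulli with means $p_+$ and $p_-$. Suppose $\Delta=p_+-p_-\in[0,1/\sqrt d]$. Let $\delta$ be the total variation distance between the two laws of the logged trajectories. Then*
$$\Delta\sqrt d/4\le\delta+10\bar\epsilon.$$

*Proof.* Let $\omega=1/\sqrt d$. The characteristic function of the sum of the bits at $\omega$ is $\zeta(p)=(1-p+pe^{\mathrm i\omega})^d$. Its modulus is at least $\cos^d(\omega/2)\ge7/8$. Its argument has derivative
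$$\frac{d\,\sin\omega}{|1-p+pe^{\mathrm i\omega}|^2}\in[0.8\sqrt d,\ 1.1\sqrt d]$$
with respect to $p$. Hence $|\zeta(p_+)-\zeta(p_-)|\ge\frac78\sin(0.8\Delta\sqrt d)\ge\Delta\sqrt d/2$. Some event $E$ of the bits therefore has probabilities differing by at least $\Delta\sqrt d/4$ under the two priors.

In a given problem, let $v$ be the probability of $E$. For each $\xi\in\{\epsilon,2\epsilon,\dots\}\cap[0,1]$, give the risky action reward $\mathbf 1_E$ and the safe actions reward $\xi$. Labels for this reward can be simulated from the trajectories. Let $a_\xi$ be the probability that the corresponding learner plays risky, given the trajectories. Its regret guarantee gives
$$\mathbb E|a_\xi-\mathbf 1\{\xi\le v\}|\le\min\{1,\epsilon/|v-\xi|\}.$$
Summing over the grid, the statistic $\widehat v=\epsilon\sum_\xi a_\xi\in[0,1]$ satisfies
$$\mathbb E|\widehat v-v|\le\epsilon\big(5+2\log(1/\epsilon)\big)\le5\bar\epsilon.$$
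The means of $\widehat v$ under the two priors differ by at most $\delta$, while those of $v$ differ by at least $\Delta\sqrt d/4$. ∎

**Proof of Theorem 4.2.** Let $N=N^\star(d,\epsilon)$ and $b=200\bar\epsilon/\sqrt d$. Choose $\epsilon_\alpha$ so that $200\bar\epsilon\le\alpha/2$. Fix $x\in\mathcal V$, and write $f(x)$ for the Bernoulli mean.

Consider the one-step problem in which all factors share a context chosen by the action. Safe actions select the elements of $\mathcal O$, the risky action selects $x$, and $\mu$ is uniform on the safe actions. Lemma C.1 applies to this family.

Let $Q_f$ be the law of $2N$ independent outcomes at each context in $\mathcal O$. For a prior $\nu$, let $Q_\nu$ be the mixture. The logged trajectories can be generated from one such array per factor.

*Step 1: an estimator with small bias and bounded variance.* For a real function $g$ of the array, put $\mathrm{bias}_f(g)=f(x)-\mathbb E_fg$ and
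$$\Xi(g)=\sup_{f,f'}\{\mathrm{bias}_f(g)-\mathrm{bias}_{f'}(g)\}+\frac b{64}\sup_{f''}\mathbb E_{f''}g^2.$$
We claim that $\inf_g\Xi(g)\le b$.

Replace $f,f',f''$ by finitely supported priors $\nu,\nu',\nu''$. The objective is affine in the priors and convex in $g$. The array takes finitely many values, each with probability bounded below uniformly in $f$. So $g$ can be restricted to a compact ball, and the minimax theorem applies. Minimizing over $g$ pointwise gives
$$\inf_g\Xi(g)=\sup_{\nu,\nu',\nu''}\Big\{\Delta_0-\frac{16D}b\Big\},$$
where
$$\Delta_0=\mathbb E_\nu f(x)-\mathbb E_{\nu'}f(x),\qquad D=\sum_y\frac{(Q_\nu(y)-Q_{\nu'}(y))^2}{Q_{\nu''}(y)}.$$

If the claim fails, some priors satisfy $\Delta_0>b+16D/b\ge8\sqrt D$. Put $s=b/\Delta_0<1$ and
$$\nu_\pm=\tfrac12\nu''+\tfrac14(\nu+\nu')\pm\tfrac s4(\nu-\nu').$$
These are probability measures whose means of $f(x)$ differ by $b/2$. Since $Q_{\nu_-}\ge Q_{\nu''}/2$,
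$$\chi^2(Q_{\nu_+}\|Q_{\nu_-})\le s^2D/2\le b^2/128.$$
Draw the $d$ factors independently from $\nu_\pm$. Pinsker's inequality gives $\delta\le b\sqrt d/16$. Lemma C.1 then yields $b\sqrt d/16\le10\bar\epsilon$, which contradicts the choice of $b$.

This proves the claim. Take $g$ with $\Xi(g)\le2b$ and add a suitable constant. Then, for every $f$,
$$|\mathrm{bias}_f(g)|\le b,\qquad\mathrm{Var}_f(g)\le128.$$

*Step 2: turning the estimator into a probability.* Extend $g$ multilinearly. Replace each input bit $y_j$ by the average $\bar y_j$ of $m$ independent copies. This preserves the mean of $g$.

Fix $f$. Let $p_j$ and $\sigma_j^2\ge\alpha/2$ be the mean and variance of $y_j$. The orthogonal expansion of $g$ gives
$$Y:=g(\bar y)-\mathbb E_fg=\sum_{S\ne\emptyset}g_S\prod_{j\in S}\frac{\bar y_j-p_j}{\sigma_j},\qquad\sum_{S\ne\emptyset}g_S^2\le128.$$

In the convex order, a centered variable in $[-1,1]$ is dominated by a uniform sign, which is dominated by $\mathcal N(0,2)$. Hence $\bar y_j-p_j$ is dominated by $\mathcal N(0,2/m)$. Since $|Y|^q$ is convex in each coordinate, substituting these Gaussians one at a time can only increase $\mathbb E|Y|^q$.

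Gaussian hypercontractivity [Nelson, 1973] states that, for independent standard normal $Z_j$ and $q\ge2$,
$$\Big\|\sum_Sa_S\prod_{j\in S}Z_j\Big\|_q^2\le\sum_S(q-1)^{|S|}a_S^2.$$
Thus $\|Y\|_q^2\le512q/(m\alpha)$ whenever $m\ge4q/\alpha$. Take $q=\max\{2,\log(1/b)\}$ and $m=\lceil cq/\alpha^3\rceil$, so that $\|Y\|_q\le\alpha/(2e)$.

The mean of $g$ lies in $[\alpha/2,1-\alpha/2]$. Clipping $g(\bar y)$ to $[0,1]$ therefore changes its mean by at most
$$\mathbb E\big[|Y|\mathbf 1\{|Y|>\alpha/2\}\big]\le\tfrac\alpha2e^{-q}\le b.$$
A coin with the clipped probability has bias at most $2b$, and hence Hellinger error at most $2b\sqrt{2/\alpha}$. It uses $2Nm$ copies of each context in $\mathcal O$. ∎

**Proof of Corollary 4.3.** The lower bound is Theorem 4.2. For the upper bound, take $\beta=\epsilon/(6H\sqrt d)$ and
$$n=\big\lceil8C\big(\mathfrak n(\beta)+\log(3Hd|\mathcal O|/\epsilon)\big)\big\rceil.$$
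By Chernoff's bound, all $Hd$ designs contain $\mathfrak n(\beta)$ copies of each element of $\mathcal O$, except with probability $\epsilon/3$. Hence $\mathfrak M_{n,\beta}(\pi)\le\epsilon/3$. Apply Theorem 4.1 with $|\mathcal R|=1$ and uniform $\pi_1$. ∎

## D Technical Proofs for Tabular Factors

**Proof of Theorem 5.1.** We may assume $\theta\le1$ and $\mathfrak C_{\max}(\pi)L(\pi)\le T$. Chernoff's bound and a union bound show that, except with probability $2/N$, every entry satisfies
$$\widetilde\mu\le2\mu,\qquad\text{and}\qquad\widetilde\mu\ge\mu/2\ \text{ whenever }\mu\ge2\theta.$$
Condition on a sample $\mathcal D_1$ with these properties and those of Lemma B.3.

Generate $\mathcal D_2$ from independent infinite lists, one for each entry $(h,i,x)$. Each list holds i.i.d. draws from $f_{h,i}(\cdot\mid x)$, and each visit to the entry reads its next element.

Consider an idealized algorithm that reads the lists directly and so never exhausts them. Given $U_1,\dots,U_T$, it reads fixed and distinct positions. Its models therefore form a $0$-stream with $u_{\min}=\theta$.

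The real algorithm agrees with the idealized one unless demand exceeds supply at some entry with $\widetilde\mu\ge\theta$. At such an entry, demand is $\mathrm{Bin}(T,\widetilde\mu)$ and supply is $\mathrm{Bin}(N,\mu)$. Except with probability $2e^{-N\theta/48}$,
$$\text{demand}\le2T\widetilde\mu\le N\mu/2\le\text{supply}.$$
The two algorithms thus disagree with probability at most $2/N$.

Let $\ell(\tau)$ be the maximum in the definition of $\mathfrak C_{\max}$. If $\ell(\tau)\le1/(2\theta)$, then $u_t(\tau)\ge1/(2\ell(\tau))$. By Markov's inequality,
$$\mathbb E_\pi\frac{2\eta}{u_t+2\eta}\le(4\eta+2\theta)\,\mathfrak C_{\max}(\pi).$$
Apply (B.2) with $\eta$ within a factor of two of $\sqrt{L(\pi)/(\mathfrak C_{\max}(\pi)T)}\in[1/T,1]$. ∎

**Proof of Theorem 5.2.** The reward is known, so labels add no information. Unused factors are constant.

*Part 1.* Let $k=(H-1)\lfloor\log_2|\mathcal A|\rfloor$. The first action sets a flag, which is copied through the episode. The behavior policy raises it with probability $1/C$. The remaining actions encode a vector $v\in\{\pm1\}^k$.

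At the last step, $k$ factors with the flag as context emit signs $y_j$. Their means are $b\sigma_j$ if the flag is raised and zero otherwise. Here $\sigma\in\{\pm1\}^k$ is unknown and
$$b=\min\big\{1/(2\sqrt k),\ \sqrt{C/(12N)}\big\}.$$
The reward is $\frac12+\frac12\sin(\omega\langle v,y\rangle)$ with $\omega=1/\sqrt k$ if the flag is raised, and zero otherwise. The comparator raises the flag and plays $v=\sigma$, so $\mathfrak C_{\max}=C$.

Write $\cos\omega+\mathrm ib\sin\omega=Re^{\mathrm i\varphi}$. By independence, the value of $v$ with the flag raised is $\frac12+\frac12R^k\sin(\varphi\langle v,\sigma\rangle)$. We have $R^k\ge\cos^k\omega\ge1/2$ and $b\omega/2\le\varphi\le1/k$. Each incorrect coordinate of $v$ therefore costs at least $b/(8\sqrt k)$. Leaving the flag down is no better.

Flipping one $\sigma_j$ changes the data law by KL divergence at most $6Nb^2/C\le1/2$, and hence by total variation at most $1/2$. For uniform $\sigma$, each coordinate is thus wrong with probability at least $1/4$. The average regret is at least $b\sqrt k/32$.

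*Part 2.* The first transition produces independent bits $s_1[i]$ of mean $1/C$. At the second step, factor $i$ has context $x_i=\max\{s_1[i],\mathbf 1\{a_1=1\}\}$ and outputs $\sigma_ix_i$. The unknown $\sigma$ is uniform on $\{0,1\}^d$, and the behavior policy never plays $a_1=1$.

The reward is one if $a_1=1$ and $a_0$ equals the parity of $s_2$, and zero otherwise. The optimal policy has value one and $\mathfrak C_{\max}=C$.

Each factor independently fails to see context 1 in the data with probability $(1-1/C)^{2N}\ge e^{-4N/C}\ge1/d$. With probability at least $1-1/e$, some $\sigma_i$ is therefore unseen. The parity is then uniform given the data. The average regret is at least $(1-1/e)/2>1/4$. ∎

## E Technical Proofs for Analytic Factors

Constants in this appendix may depend on $\psi$ and $B$.

**Lemma E.1.** *Let $K\ge1$ be an integer. Suppose a design lies in a subspace $E$ and splits into blocks $0,\dots,K$. Suppose their Gram matrices satisfy $G\preceq G_j\preceq3G$, where $G\succeq\Gamma I$ on $E$ and $\Gamma\ge cK^2(k+K)$. Then the design $ce^{-K}$-reproduces every $x^\star\in E$ with $\|x^\star\|\le1$.*

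*Proof.* By projecting $w$, we may assume $E=\mathbb R^k$. Choose $\alpha,R,\psi_0>0$ with the following properties. The link maps $[-B,B]$ into $[\alpha,1-\alpha]$. It extends holomorphically to the complex $R$-neighborhood of that interval, where $|\psi|\le2$ and $\mathrm{Re}\,\psi'\ge\psi_0$.

*Initial estimate.* Put
$$Z_j(w')=G_j^{-1/2}\sum_{(x,y)\in\text{block }j}\big(y-\psi(w'^\top x)\big)x.$$
At the true parameter, $\mathbb E\|Z_j(w)\|^2\le k$. Hoeffding's inequality on a $1/2$-net of the sphere gives $\|Z_j(w)\|\le c\sqrt{k+K}$ except with probability $e^{-3K}$.

Let $w_0$ minimize $\|Z_0(w')\|$ over $\|w'\|\le B$, and put $\Delta=w-w_0$. Since $\psi'\ge\psi_0$,
$$\psi_0\|G_0^{1/2}\Delta\|^2\le\big\langle Z_0(w_0)-Z_0(w),\,G_0^{1/2}\Delta\big\rangle\le2\|Z_0(w)\|\,\|G_0^{1/2}\Delta\|.$$
Except with probability $e^{-3K}$, we therefore have $\|G_0^{1/2}\Delta\|\le c\sqrt{k+K}$ and $\|\Delta\|<R/2$. Condition on such a block 0.

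For $j\ge1$, write $Z_j=Z_j(w_0)$ and $m_j=\mathbb EZ_j$, so that $Z_j-m_j=Z_j(w)$. For complex $z$ with $\|z\|<R$, define
$$M_j(z)=\sum_{x\in\text{block }j}xx^\top\int_0^1\psi'\big((w_0+\xi z)^\top x\big)\,d\xi,\qquad B_j(z)=M_j(z)^{-1}G_j^{1/2}.$$
The Hermitian part of $G_j^{-1/2}M_j(z)G_j^{-1/2}$ is at least $\psi_0I$. Hence $B_j$ is holomorphic and $\|B_j(z)\|\le1/(\psi_0\sqrt\Gamma)$. Also $m_j=G_j^{-1/2}M_j(\Delta)\Delta$, which gives
$$\Delta=B_j(\Delta)m_j,\qquad\|m_j\|\le c\|G_j^{1/2}\Delta\|\le c\sqrt{k+K}.$$
Thus some $b=c\sqrt{k+K}$ bounds both $\|m_j\|$ and $(\mathbb E\|Z_j\|^2)^{1/2}$. It also bounds $\|Z_j\|$ except with probability $e^{-3K}$.

*A multilinear expansion.* Let $F_0(z)=\psi((w_0+z)^\top x^\star)$. Define $j$-linear forms recursively by
$$F_j(z)[v_1,\dots,v_j]=\int_0^1\big(\partial_{B_j(z)v_j}F_{j-1}\big)(\xi z)[v_1,\dots,v_{j-1}]\,d\xi,$$
where $\partial_v$ is the derivative in direction $v$. Apply Cauchy's estimate on the balls of radii $R(1-j/(2K))$. It bounds the operator norm of $F_j$ on the $j$th ball by $2\vartheta^j$, where
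$$\vartheta=\frac{2K}{R\psi_0\sqrt\Gamma}.$$
The assumption on $\Gamma$ ensures that $\vartheta b\le\alpha/4<1/e$.

Since $\Delta=B_j(\Delta)m_j$, the fundamental theorem of calculus gives
$$F_{j-1}(\Delta)[m_1,\dots,m_{j-1}]=F_{j-1}(0)[m_1,\dots,m_{j-1}]+F_j(\Delta)[m_1,\dots,m_j].$$
Iterating this identity,
$$\Big|\psi(w^\top x^\star)-\sum_{j<K}F_j(0)[m_1,\dots,m_j]\Big|\le2(\vartheta b)^K\le2e^{-K}.$$
The forms $F_j(0)$ are real on real vectors and depend only on $w_0$, $x^\star$ and the design. The blocks are independent, so
$$g=\sum_{j<K}F_j(0)[Z_1,\dots,Z_j]$$
is an unbiased estimator of the sum above.

*Clipping.* If all $\|Z_j\|\le b$, then $|g-F_0(0)|\le2\sum_{j\ge1}(\vartheta b)^j\le\alpha$, so $g\in[0,1]$. By independence, the same series bounds the $L^2$ norm of $g-F_0(0)$. Cauchy–Schwarz shows that clipping $g$ to $[0,1]$ changes its mean by at most $\alpha\sqrt{Ke^{-3K}}\le e^{-K}$.

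Including the failure probability of block 0, a coin with the clipped probability has bias at most $4e^{-K}$. Its Hellinger error is at most $4\sqrt{2/\alpha}\,e^{-K}$. ∎

**Proof of Theorem 5.3.** Take an integer $K=\Theta(\iota)$, with $K\ge\iota$, for which the error in Lemma E.1 is at most $\beta$. Split each batch into $K+1$ blocks of size $n'=\lfloor n/(K+1)\rfloor$.

The contexts lie almost surely in the range of $\Sigma=\Sigma_{h,i}$ and satisfy $x^\top\Sigma^\dagger x\le1/\lambda$. The matrix Chernoff bound [Tropp, 2012] then gives
$$\tfrac12n'\Sigma\preceq G_j\preceq\tfrac32n'\Sigma$$
except with probability $2ke^{-n'\lambda/12}$. By the choice of $n$, Lemma E.1 applies to all $Hd$ designs with $\Gamma=n'\lambda/2$, except with probability $1/N$. Hence $\mathfrak M_{n,\beta}(\pi)\le1/N$, and Theorem 4.1 gives the result. ∎

## F Technical Proofs for Lipschitz Factors and Unknown Parents

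**Proof of Theorem 5.4.** *Upper bound in Part 1.* Return the outcome of a design point within distance $\beta$ of the query. This gives $\mathfrak M_{n,\beta}(\pi)\le Hd\exp(-n\beta^k/C)$. Apply Theorem 4.1 with $\beta=\epsilon/(6H\sqrt d)$ and $n=\lceil C\beta^{-k}\log(3Hd/\epsilon)\rceil$.

Both lower bounds use two-step problems, padded with constant steps if $H>2$. We apply Lemma C.1 with $\Delta=1/(2\sqrt d)$. For sufficiently small $\epsilon$, it forces $\delta\ge1/16$.

*Lower bound in Part 1.* The first step produces a uniform point of $[0,1]^k$. At the second step, all factors have this point as their context under the safe action, and context $0$ under the risky action. The coverage condition holds with $C=1$.

Put $b=3/(4\sqrt d)$. Under hypothesis $\pm$, every factor is Bernoulli with mean $\frac12\pm\frac13(b-\|x\|_\infty)_+$. These means lie in $[1/4,3/4]$, where $D_{\rm Hel}\le3|p-p'|$, so the Lipschitz condition holds.

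The hypotheses differ only on $[0,b)^k$. Hence $\delta\le2Nb^k$, and $N\ge d^{k/2}/32$.

*Part 2.* The first step produces a uniform vector in $\{\pm1\}^d$. The context $x$ equals this vector under the safe action and the all-ones vector under the risky action.

Put $b=1/(2\sqrt d)$. Under prior $\pm$, factor $i$ is Bernoulli with mean $\frac12(1\pm b\,x[j_i])$, where the parents $j_i$ are independent and uniform. Each value of each parent has $\mu$-probability $1/2$.

Compare either prior with the null model, in which all outcomes are fair coins. Given the logged contexts $x_1,\dots,x_{2N}$, the factors are independent, and each has
$$1+\chi^2=\frac1{d^2}\sum_{j,j'}\prod_{l=1}^{2N}\big(1+b^2x_l[j]\,x_l[j']\big).$$
Averaging over the contexts gives $\mathbb E\chi^2=((1+b^2)^{2N}-1)/d$. The KL divergence of the whole dataset from the null is thus at most $e^{N/(2d)}-1$. By Pinsker's inequality and the triangle inequality,
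$$\delta\le\sqrt{2\big(e^{N/(2d)}-1\big)}.$$
Hence $\delta\ge1/16$ requires $N\ge cd$. ∎
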